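\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[On the optimality and sharpness of Laguerre's bound]
{On a short proof of the optimality and sharpness of Laguerre's
eigenvalue bound for symmetric positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The traces $\Tr(A^{-1})$ and $\Tr(A^{-2})$ of a symmetric positive definite
matrix $A$ of order $m\ge2$ confine its smallest eigenvalue to an interval.
Yamamoto showed that the exact lower end of this interval is Laguerre's bound.
He also determined the upper end, which is attained if infinite eigenvalues are
admitted. We give short, self-contained proofs of both results, including the
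uniqueness of the extremal spectra. Each rests on one identity. For the lower
end, it is a classical sum of squares. For the upper end, which is the harder
one, we read the scaled reciprocal eigenvalues as the biases of independent
coins and compute the mean and variance of the number of heads. This replaces
the perturbation, majorization and extreme point arguments of earlier proofs.
\end{abstract}

\maketitle

\section{Introduction}

Consider a symmetric positive definite matrix $A\in\mathbb{R}^{m\times m}$,
$m\ge2$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m>0$. Lower bounds on
$\lambda_m$ serve as shifts in singular value algorithms. Those built from
$\Tr(A^{-1})$ and $\Tr(A^{-2})$, such as the Laguerre bound \cite{Matt97}, are
convenient for this purpose, since the two traces of a tridiagonal matrix cost
only $O(m)$ operations.

Yamamoto \cite{Yamamoto17} determined how much these traces reveal about
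$\lambda_m$. His Theorem~2.1 says that the least value of $\lambda_m$ compatible
with them is the Laguerre bound; he proves it with Lagrange multipliers. His
Theorem~3.2 gives the greatest value, with infinite eigenvalues admitted, and
hence the worst possible error of the bound. Its proof combines compactness, a
perturbation of three eigenvalues and a stepwise reduction of the multiplicity
of $\lambda_m$.

Both theorems concern the largest of $m$ nonnegative numbers with a given sum
and sum of squares, and in that form they have several other proofs. The first
is the Laguerre--Samuelson inequality with its case of equality; see
\cite{Jensen99} for a survey and \cite{Wolkowicz80} for the matrix version. It
is usually proved in a few lines, by applying the Cauchy--Schwarz inequality to
$m-1$ of the numbers and solving a quadratic inequality. The second belongs to
the class of extremal problems solved by Kova\v{c}ec et al.\ \cite{Kovacec03}.
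It was also found in population genetics \cite{Rosenberg08}, where Aw and
Rosenberg \cite{Aw18} simplified the derivation using majorization. The shortest
earlier proof known to us is that of Rastegin \cite[Theorem~1]{Rastegin23}. He
treats the integer values of $\{\Tr(A^{-1})\}^2/\Tr(A^{-2})$ separately (in our
notation). For the other values, he fixes the largest number, invokes the
theorem that a convex function on a polytope is maximal at an extreme point,
identifies the relevant extreme points, and solves the resulting quadratic
inequality.

In this paper, we prove both theorems by writing down the extremal spectrum
first and comparing every other spectrum with it through a single identity. No
optimization problem and no quadratic inequality has to be solved, and the
identity also gives uniqueness. For the first theorem we use the shifted square
familiar from Cantelli's inequality. Its connection with the Laguerre--Samuelson
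inequality is known (see \cite{Jensen99}), and we claim no new idea there. Our
contribution is the proof of the second theorem, which has no case distinction
and uses only the mean and variance of a sum of independent coin tosses. It rests
on the fact that a product of two consecutive integers is nonnegative. This
device is old: it underlies Yamada's variance condition \cite{Yamada61} and the
Dawson--Sankoff inequality \cite{Dawson67}. We have not seen it applied to the
present problem.

Section~2 constructs the extremal spectra and proves that the Laguerre bound is
optimal. Section~3 determines how far the bound can be from $\lambda_m$, and
Section~4 sums up.

\section{Optimality of the Laguerre bound}

\subsection{Spectra with given $\Tr(A^{-1})$ and $\Tr(A^{-2})$}

Put $a=\Tr(A^{-1})$ and $b=\Tr(A^{-2})$. One step of Laguerre's method for the
characteristic polynomial of $A$, started at zero, gives the Laguerre bound
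\begin{equation}\label{eq:L}
L_L(A)=\frac{m}{a+\sqrt{(m-1)(mb-a^2)}}.
\end{equation}
In the variables $x_k=1/\lambda_k$, the spectrum of $A$ is a point of
\[
D=\Bigl\{x\in\mathbb{R}^m:\ 0\le x_1\le\cdots\le x_m,\
\sum_{k=1}^m x_k=a,\ \sum_{k=1}^m x_k^2=b\Bigr\}.
\]
Conversely, a point of $D$ with $x_1>0$ comes from the positive definite matrix
$\operatorname{diag}(1/x_1,\dots,1/x_m)$, which has the same two traces as $A$.
As in \cite{Yamamoto17}, a zero coordinate stands for an infinite eigenvalue.
For the spectrum of $A$ we have $a^2-b=2\sum_{k<l}x_kx_l>0$ and
$mb-a^2=\sum_{k<l}(x_k-x_l)^2\ge0$, so
\begin{equation}\label{eq:range}
1<a^2/b\le m.
\end{equation}

One construction yields both extremal spectra. For integers $r$ and $n$ with
$1\le r<a^2/b\le n\le m$, set
\begin{equation}\label{eq:uv}
d=\sqrt{\frac{nb-a^2}{r(n-r)}},\qquad
u=\frac{a+(n-r)d}{n},\qquad v=\frac{a-rd}{n}.
\end{equation}
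Then $u\ge v>0$, because $r^2d^2<a^2$ is equivalent to $rb<a^2$. Moreover,
\begin{equation}\label{eq:moments}
ru+(n-r)v=a,\qquad ru^2+(n-r)v^2=\frac{a^2+r(n-r)d^2}{n}=b.
\end{equation}
Thus $D$ contains the point
\[
y^{(r,n)}=(\underbrace{0,\dots,0}_{m-n},\underbrace{v,\dots,v}_{n-r},
\underbrace{u,\dots,u}_{r}).
\]

\subsection{The least value of the smallest eigenvalue}

By \eqref{eq:range}, we may take $(r,n)=(1,m)$. Then $y^{(1,m)}=(v,\dots,v,u)$
has positive coordinates, and $u=1/L_L(A)$. The sum
$\sum_k(x_k-v)^2=b-2av+mv^2$ is constant on $D$. Evaluating it at $y^{(1,m)}$,
we get
\begin{equation}\label{eq:squares}
\sum_{k=1}^m(x_k-v)^2=(u-v)^2\qquad\text{for all }x\in D.
\end{equation}
The term $k=m$ shows that $x_m\le u$. If $x_m=u$, the other terms vanish and
$x=y^{(1,m)}$. Taking reciprocals, we have proved the first theorem.

\begin{The}\label{T1}
Among the symmetric positive definite matrices of order $m\ge2$ having the same
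traces $a$ and $b$ as $A$, the minimum of the smallest eigenvalue is $L_L(A)$.
It is attained exactly when the reciprocal eigenvalues are $y^{(1,m)}$. Hence
$L_L(A)\le\lambda_m(A)$, and no lower bound depending only on $m$, $a$ and $b$
can exceed $L_L(A)$.
\end{The}

\section{The largest gap between the bound and the eigenvalue}

We turn to the opposite question of how large $\lambda_m$ can be. The answer
comes from the following lemma.

\begin{Lem}\label{L1}
Let $q\ge1$ be an integer and $0<\theta\le1$. If $p_1,\dots,p_m\in[0,1]$ satisfy
\[
\sum_{k=1}^m p_k=q+\theta,\qquad \sum_{k=1}^m p_k^2=q+\theta^2,
\]
then the list $p_1,\dots,p_m$ consists of $q$ ones, one further entry equal to
$\theta$, and zeros.
\end{Lem}

\begin{proof}
Toss $m$ independent coins, the $k$th showing heads with probability $p_k$. The
number $N$ of heads has mean $q+\theta$ and variance
$\sum_k p_k(1-p_k)=\theta-\theta^2$. Therefore
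\begin{equation}\label{eq:coins}
\E\bigl[(N-q)(N-q-1)\bigr]=\Var N+\theta(\theta-1)=0.
\end{equation}
A product of two consecutive integers is nonnegative, so $N\in\{q,q+1\}$ with
probability one. With positive probability, only the coins with $p_k=1$ show
heads; hence at least $q$ of the $p_k$ equal $1$. With positive probability, all
coins with $p_k>0$ show heads; hence at most $q+1$ of the $p_k$ are nonzero.
Apart from $q$ ones there is thus at most one nonzero entry, and the sum shows
that it is $\theta$.
\end{proof}

The second theorem follows by scaling.

\begin{The}\label{T2}
Let $a=\Tr(A^{-1})$ and $b=\Tr(A^{-2})$ for a symmetric positive definite matrix
$A$ of order $m\ge2$, and define the integer $q$ by $q<a^2/b\le q+1$. Over all
spectra of length $m$ with these traces, with eigenvalues in $(0,+\infty]$, the
maximum of $\lambda_m$ is
\begin{equation}\label{eq:upper}
\lambda_m^*=\frac{q(q+1)}{qa+\sqrt{q\{(q+1)b-a^2\}}}.
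\end{equation}
It is attained exactly when the reciprocal eigenvalues are $y^{(q,q+1)}$. In that
case $\lambda_1,\dots,\lambda_{m-q-1}$ are infinite and
$\lambda_{m-q+1}=\cdots=\lambda_m$.
\end{The}

\begin{proof}
By \eqref{eq:range}, $1\le q\le m-1$, so we may take $(r,n)=(q,q+1)$ in
\eqref{eq:uv}. The last coordinate of $y^{(q,q+1)}\in D$ is then
$u=1/\lambda_m^*$. Suppose that $x\in D$ and $x_m\le u$. By \eqref{eq:moments},
Lemma~\ref{L1} applies to $p_k=x_k/u$ and $\theta=v/u$, and it gives
$x=y^{(q,q+1)}$. Every other point of $D$ therefore has $x_m>u$, that is,
$\lambda_m<\lambda_m^*$.
\end{proof}

For matrices with finite eigenvalues, $\lambda_m^*$ remains the supremum. This is
stated in \cite{Yamamoto17}, and \eqref{eq:uv} gives a quick verification. If
$q=m-1$, the maximizing spectrum is already finite. Otherwise let $j=m-q-1\ge1$,
$a_\epsilon=a-j\epsilon$ and $b_\epsilon=b-j\epsilon^2$. The derivative of
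$a_\epsilon^2/b_\epsilon$ at $\epsilon=0$ is $-2aj/b<0$, so
$q<a_\epsilon^2/b_\epsilon<q+1$ for small $\epsilon>0$. Applying \eqref{eq:uv}
to $a_\epsilon$ and $b_\epsilon$ with $(r,n)=(q,q+1)$, we obtain
$u_\epsilon\ge v_\epsilon>0$. The positive vector made of $j$ copies of
$\epsilon$, one $v_\epsilon$ and $q$ copies of $u_\epsilon$ has sum $a$ and sum
of squares $b$. Its largest entry tends to $u=1/\lambda_m^*$ as $\epsilon\to0$.

We can now read off the worst case for the Laguerre bound. Write
$\alpha=b/a^2\in[\frac1m,1)$. By \eqref{eq:L} and \eqref{eq:upper}, the infimum
of $L_L(A)/\lambda_m(A)$ over the symmetric positive definite matrices of order
$m$ with the given traces is
\begin{equation}\label{eq:gap}
R(\alpha)=\frac{L_L(A)}{\lambda_m^*}
=\frac{m}{q(q+1)}\cdot
\frac{q+\sqrt{q\{(q+1)\alpha-1\}}}{1+\sqrt{(m-1)(m\alpha-1)}}.
\end{equation}
This is the gap formula of \cite{Yamamoto17}. For $m=2$ it equals $1$
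identically. For $m\ge3$ it behaves as follows.
\begin{itemize}
\item For $\frac1m\le\alpha<\frac1{m-1}$ we have $q=m-1$, and
$R(\alpha)\to R(\frac1m)=1$ as $\alpha\to\frac1m$.
\item For $\frac12\le\alpha<1$ we have $q=1$, and $R(\alpha)\to1$ as
$\alpha\to1$.
\item For $\frac1m<\alpha<1$ we have $R(\alpha)<1$. Indeed, $R(\alpha)=1$ implies
$y^{(1,m)}=y^{(q,q+1)}$ by uniqueness. Then $q=m-1\ge2$, so all coordinates are
equal and $\alpha=\frac1m$.
\end{itemize}

\section{Conclusion}

We have recovered the exact limits that $\Tr(A^{-1})$ and $\Tr(A^{-2})$ place on
the smallest eigenvalue of a symmetric positive definite matrix, together with
the extremal spectra and the largest gap left by the Laguerre bound. Both
extremal spectra come from formula \eqref{eq:uv}. The sum of squares
\eqref{eq:squares} shows that one of them is the unique minimizer of $\lambda_m$.
The vanishing expectation \eqref{eq:coins} shows that the other is the unique
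maximizer when infinite eigenvalues are admitted.

\end{document}
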